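# No Group of Edge Permutations Has Labels That Detect Small Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether some group of edge permutations has representation labels that detect a planted clique below the square-root scale. Havlicek, Docter, and Khot studied two such groups, the full symmetric group on the edges and the group of vertex relabelings. We answer the question for all groups. For $3\leqslant k\leqslant n^{1/2-\varepsilon}$, the labels of every edge-permutation group distinguish a planted $k$-clique from $G(n,1/2)$ with advantage $\widetilde O(k^3/n^{3/2})$. The bound is unconditional. It allows unlimited computation and unlimited samples from the same graph, and it holds even if the conjugacy class of the graph's stabilizer is revealed. A product of symmetric groups on stars attains the bound up to logarithmic factors, and labels detect with near certainty once $k\gg\sqrt n$. Thus the conjectured computational threshold is a statistical threshold for this family of measurements. In contrast, the labels of two abelian groups together determine the graph up to complementation. The proof rests on a structure theorem for permutation groups whose random set stabilizers are not confined to a subgroup with smaller orbits.

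## 1 Introduction

In planted-clique detection, a distinguisher must tell $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices. Exhaustive search succeeds for $k\geqslant(2+\delta)\log_2n$. Polynomial-time algorithms are known only for $k=\Omega(\sqrt n)$ [AKS98], and several classes of classical algorithms provably fail well below this scale [Jer92, BHK+16]. Much less is known about quantum algorithms.

Havlicek, Docter, and Khot [HDK26] study measurements adapted to a symmetry group. The graph is stored on $M=\binom n2$ qubits, a group acts on this register, and the measurement reports an irreducible type, called the *label*. For the group $S_M$ of all edge permutations, they bound the distinguishing distance by $O(k^4/n^2)$. For vertex relabeling, they observe that all asymmetric graphs have the same label law. They then propose a search among groups that preserve the number of $k$-cliques.

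Every subgroup of $S_M$ is a symmetry of the null, and each of its elements is a network of swap gates. These groups are natural candidates whether or not they preserve clique counts.

**Problem 1.** Fix $0<\varepsilon<1/2$ and let $k=\lfloor n^{1/2-\varepsilon}\rfloor$. Is there a subgroup $H\leqslant S_M$ whose labels detect the planted clique with constant advantage, allowing unlimited computation?

The two known cases do not decide this. The label of $S_M$ has only $O(\log n)$ bits and depends only on edge count. A group generated by disjoint swaps has a label with $\Theta(n^2)$ bits of entropy, which depends on the arrangement of the edges. General groups can combine both behaviors at many scales. Our results are as follows.

**All edge-permutation groups fail below $\sqrt n$.** Section 3 answers Problem 1 in the negative. For every $H\leqslant S_M$, the conjugacy class of the stabilizer of the input has distinguishing distance at most $(\ln n)^{200}k^3/n^{3/2}$ (Theorem 1). This covers repeated label sampling and adaptive sieves on many copies of the graph.

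**The rate and the threshold are tight.** Section 4.1 gives a group whose efficiently measurable label has distance $\Omega(k^3/n^{3/2})$. At $k=\lfloor n^{1/2-\varepsilon}\rfloor$, the best group therefore achieves $\widetilde\Theta(n^{-3\varepsilon})$, compared with $O(n^{-4\varepsilon})$ for weak Schur sampling. For $k\gg\sqrt n$, the best distance tends to one.

**Two groups suffice.** Section 4.2 shows that $O(\log n)$ labels from each of two abelian groups reveal the graph up to complementation.

**Related work.** The closest work is [HDK26]. We build on its observation that label probabilities are determined by stabilizers, and on its use of complementation to cancel odd Fourier degrees. Earlier limitations of weak Fourier sampling concern hidden subgroups of a prescribed group [HRT03, GSVV04, CHW07], and Kempe and Shalev [KS05] connect them to minimal degrees. Here the acting group is arbitrary.

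Cameron [Cam86] and Babai and Cameron [BC15] show that a random subset almost always has trivial stabilizer in a large primitive group not containing the alternating group. We must handle imprimitive and intransitive groups, whose random stabilizers can be very large. We use the block decompositions and the separate treatment of alternating actions familiar from graph isomorphism [Luk82, Bab16]. The counting in Lemma 5 combines Babai's random bases [Bab81] with the idea behind Karger's cut counting [Kar93]. Truncated second moments are standard in planted problems [ACV14], and the statistic in Section 4.1 is an analogue of a signed star count [YZZ24].

## 2 Preliminaries

### 2.1 Planted Clique Detection

Let $\mathcal E=\binom{[n]}2$, and identify a graph with $x\in\{0,1\}^{\mathcal E}$. For a vertex set $W$, put $E(W)=\binom W2$. For an edge set $d$, let $V(d)$ be its set of endpoints. The null law $P_0$ is uniform. The law $P_C$ sets the coordinates in $E(C)$ to one and leaves the others uniform. The planted law is $P_1=\mathbb E_CP_C$, where $C$ is a uniform $k$-set.

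Unless stated otherwise, we fix $0<\varepsilon<1/2$, assume $3\leqslant k\leqslant n^{1/2-\varepsilon}$, and take $n$ sufficiently large in terms of $\varepsilon$. All estimates are uniform in $k$ and in the group. Set

$$p=k/n,\qquad L=\lceil\ln n\rceil,\qquad Q=L^{132}.$$

We do not optimize powers of $L$. Note that $\Pr[W\subseteq C]\leqslant p^{|W|}$ for every $W$.

### 2.2 Labels and Stabilizers

A subgroup $H\leqslant S_M$ acts on the graph register by $U(h)|x\rangle=|hx\rangle$. Its label measurement consists of the isotypic projectors

$$\Pi_\lambda=\frac{\dim\lambda}{|H|}\sum_{h\in H}\overline{\chi_\lambda(h)}\,U(h).$$

Let $H_x=\{h\in H:hx=x\}$, and let $\Lambda_H(x)$ be the class of this subgroup under conjugation in $H$. Write $D_H$ for the total variation distance between the laws of $\Lambda_H(x)$ under $P_0$ and $P_1$. Write $D_H^{\mathrm{lab}}$ for the corresponding distance for one label.

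**Lemma 1 (Labels depend only on the stabilizer class).** *Consider a measurement on $t$ graph registers. Suppose each effect is a linear combination of operators $U(h_1)\otimes\cdots\otimes U(h_t)$ with $h_i\in H$, and commutes with $U(h)^{\otimes t}$ for all $h\in H$. Then the outcome law on $|x\rangle^{\otimes t}$ depends only on $\Lambda_H(x)$. In particular, $D_H^{\mathrm{lab}}\leqslant D_H$.*

*Proof.* Since $\langle x|U(h)|x\rangle=\mathbf 1[h\in H_x]$, the outcome law depends only on $H_x$. By commutation, it is the same for $x$ and $hx$. Finally, $H_{hx}=hH_xh^{-1}$. ∎

The lemma covers any adaptive sequence of isotypic measurements on subsets of the registers, as in the sieve model of [MRS07].

### 2.3 Edges Inside a Random Vertex Set

**Lemma 2.** *Let $A$ be a random vertex set with $\Pr[W\subseteq A]\leqslant\rho^{|W|}$ for all $W$, where $\rho\leqslant1$. For every fixed $Y\subseteq\mathcal E$,*

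$$\Pr\bigl[\,|Y\cap E(A)|>6L^{10}+3\rho|Y|\,\bigr]\leqslant e^{-L^5}.$$

*In particular, if $|Y|\geqslant L^{11}$, then at most half of $Y$ lies in $E(C)$, except with probability $e^{-L^5}$.*

*Proof.* Expand the $t$-th moment as a sum over sequences of $t$ edges of $Y$. Each edge either joins two earlier endpoints, with at most $2t^2$ choices, or brings a new vertex and a factor $\rho$. Hence $\mathbb E|Y\cap E(A)|^t\leqslant(2t^2+\rho|Y|)^t$. Apply Markov's inequality with $t=L^5$. ∎

## 3 Labels Fail Below the Square-Root Scale

**Theorem 1.** *Fix $0<\varepsilon<1/2$. For all sufficiently large $n$, all $3\leqslant k\leqslant n^{1/2-\varepsilon}$, and every subgroup $H\leqslant S_M$,*

$$D_H\leqslant(\ln n)^{200}\,\frac{k^3}{n^{3/2}}.$$

Two operations preserve $\Lambda_H(x)$: applying an element of $H$, and complementing $x$ on an orbit of $H$. We would like to show that they hide the clique. This is false for a cyclic group of order $M$, where they produce only $2M$ graphs. In that example, however, the stabilizer is almost always trivial. We therefore first discard the part of the group that stabilizers rarely use.

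### 3.1 Tight Subgroups

Call $N\leqslant S_M$ *tight* if every edge set $Y$ that is not $N$-invariant satisfies

$$P_0[N_x\text{ does not preserve }Y]+P_1[N_x\text{ does not preserve }Y]>M^{-2}.$$

**Lemma 3.** *Every $H\leqslant S_M$ has a tight subgroup $N$ with $D_H\leqslant D_N+1/M$.*

*Proof.* If the current group is not tight, replace it by the setwise stabilizer of a violating set $Y$. This increases the number of orbits, so the process ends at a tight group $N$ within $M$ steps. A union bound gives $P_0[H_x\ne N_x]+P_1[H_x\ne N_x]\leqslant1/M$. Whenever $H_x=N_x$, the class $\Lambda_H(x)$ is obtained from $\Lambda_N(x)$ by a fixed map. ∎

### 3.2 Tight Groups Spread Edge Sets

Call an edge set *even* if it meets each orbit of $N$ in an even number of edges. The next proposition contains all the group theory. It says that a random element of $N$ scatters the edges of an even set, apart from interactions of small total weight.

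**Proposition 1 (Spreading).** *Let $N$ be tight. There are a family $\mathcal B$ of at most $2M$ edge sets and a function $\kappa:\mathcal E\times\mathcal E\to[0,\infty)$ with*

$$\sum_e\kappa(e,f)\leqslant Q\qquad\text{for every }f\tag{1}$$

*such that the following holds. Call $S\subseteq\mathcal E$ $\rho$-sparse if $|S\cap B|\leqslant L^{11}(1+\rho|B|)$ for all $B\in\mathcal B$, and put*

$$\omega_d(e)=\min\Bigl\{1,\sum_{f\in d\setminus\{e\}}\kappa(e,f)\Bigr\}.$$

*Then for every $\rho>0$, every $\rho$-sparse $S$, and every even $d$,*

$$\Pr_{h\in N}[hd\subseteq S]\leqslant\prod_{e\in d}\bigl(Q\rho+\omega_d(e)\bigr).\tag{2}$$

*Proof sketch.* Decompose each orbit into primitive actions. Tightness allows at most two of more than polylogarithmic degree, and each of these contains the alternating group. It also allows only polylogarithmically many alternating actions to be tied together. These actions place an edge almost uniformly in its orbit, unless other edges of $d$ constrain the same action. The function $\kappa$ records those constraints. The full proof is in Appendix A. ∎

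Inside a typical clique, the interactions have constant weight per vertex.

**Lemma 4 (Bounded load).** *Suppose $\kappa$ satisfies Eq. (1), and let $\tau=\lceil8/\varepsilon\rceil$. Except with probability $Qk^4/n^2+O_\varepsilon(n^{-3})$ over $C$,*

$$\sum_{e\in E(W)}\omega_{E(W)}(e)\leqslant(\tau+1)|W|\qquad\text{for all }W\subseteq C.\tag{3}$$

The proof is in Appendix B.

### 3.3 Proof of Theorem 1

Take $N$ from Lemma 3, and take $\mathcal B,\kappa$ from Proposition 1.

**Step 1: Good clique locations.** For $3\leqslant j\leqslant k$, put $\rho_j=1/(Qj)$. Since $Qk^2\leqslant n$, we have $\rho_j\geqslant p$. Let $A_j$ contain each vertex independently with probability $\rho_j$, independently of $C$. Call $C$ *good* if it satisfies Eq. (3) and

$$\Pr_{A_j}\bigl[E(A_j\cup C)\text{ is }\rho_j\text{-sparse}\bigr]\geqslant\tfrac12\qquad\text{for all }3\leqslant j\leqslant k.\tag{4}$$

The random set $A_j\cup C$ contains a given $W$ with probability at most $(2\rho_j)^{|W|}$. By Lemma 2, its edge set fails to be $\rho_j$-sparse with probability at most $2Me^{-L^5}$. Markov's inequality and Lemma 4 give

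$$\Pr[C\text{ is not good}]\leqslant Qk^4/n^2+O_\varepsilon(n^{-3}).\tag{5}$$

**Step 2: Symmetrization.** Let $s_d(x)=\prod_{e\in d}(2x_e-1)$. The measure $\mathbb E_C[\mathbf 1_{C\text{ good}}P_C]$ has density $\sum_d\alpha(d)s_d$ with respect to $P_0$, where

$$\alpha(d)=\Pr[C\text{ is good and }V(d)\subseteq C].$$

Apply a uniform element of $N$ to $x$, then complement each orbit independently with probability $1/2$. This preserves both $P_0$ and $\Lambda_N(x)$. It removes the terms with $d$ not even and replaces the remaining coefficients by $\mathbb E_h\alpha(hd)$. Cauchy–Schwarz and Parseval's identity give

$$D_N\leqslant\Pr[C\text{ is not good}]+\tfrac12\sqrt\Sigma,\tag{6}$$

where, with $d$ ranging over nonempty even sets,

$$\Sigma=\sum_d\bigl(\mathbb E_h\alpha(hd)\bigr)^2=\sum_d\alpha(d)\,\mathbb E_h\alpha(hd).$$

The last expression is symmetric under $(d,h)\mapsto(hd,h^{-1})$. Therefore

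$$\Sigma\leqslant2\sum_d\alpha(d)\,\mathbb E_h\bigl[\alpha(hd)\,\mathbf 1[\,|V(hd)|\geqslant|V(d)|\,]\bigr].\tag{7}$$

**Step 3: Comparison with a denser random set.** Fix a nonempty even $d$ with $\alpha(d)>0$, and let $j=|V(d)|$. Since $d$ has at least two edges, $3\leqslant j\leqslant k$.

Suppose $\alpha(d')>0$ and $|V(d')|\geqslant j$. Then $V(d')$ lies in a good set. Subsets of sparse sets are sparse, so Eq. (4) gives

$$\Pr[d'\subseteq E(A_j),\ E(A_j)\text{ is }\rho_j\text{-sparse}]\geqslant\tfrac12\rho_j^{|V(d')|}.$$

On the other hand,

$$\alpha(d')\leqslant p^{|V(d')|}\leqslant(p/\rho_j)^j\rho_j^{|V(d')|}.$$

Take $d'=hd$, average over $h$, and apply Eq. (2) with $S=E(A_j)$. The expectation in Eq. (7) is at most

$$2(pQj)^j\prod_{e\in d}\bigl(1/j+\omega_{E(V(d))}(e)\bigr).$$

Now group the sets $d$ by $W=V(d)$. If $W$ lies in a good set, Eq. (3) gives

$$\sum_{d\subseteq E(W)}\ \prod_{e\in d}\bigl(1/j+\omega_{E(W)}(e)\bigr)\leqslant\exp\bigl(j/2+(\tau+1)j\bigr).$$

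Each $C$ has $\binom kj\leqslant(ek/j)^j$ subsets of size $j$. Hence

$$\Sigma\leqslant4\sum_{j\geqslant3}\Bigl(\frac{e^{\tau+3}Qk^2}{n}\Bigr)^j=O_\varepsilon\Bigl(\frac{Q^3k^6}{n^3}\Bigr).$$

Together with Lemma 3 and Eqs. (5) and (6), this gives $D_H=O_\varepsilon(L^{198}k^3/n^{3/2})$, which proves the theorem. ∎

## 4 What Labels Can Detect

### 4.1 Matching Lower Bounds

Split $[n]$ into $V_1,V_2$, with $|V_1|=l=\lfloor n/2\rfloor$ and $|V_2|=b=n-l$. Let

$$H_\star=\prod_{u\in V_1}\operatorname{Sym}\bigl(\{uv:v\in V_2\}\bigr).$$

Its label lists the weak Schur labels of $l$ disjoint stars, so it can be measured efficiently [BCH06].

**Proposition 2.** *For $3\leqslant k\leqslant n^{1/2-\varepsilon}$, we have $D_{H_\star}^{\mathrm{lab}}=\Omega(k^3/n^{3/2})$. If instead $k/\sqrt n\to\infty$, then $D_{S_M}^{\mathrm{lab}}\to1$.*

*Proof.* On $b$ qubits, let $X,Y,Z$ be the sums of the single-qubit Pauli operators, and define

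$$G=\frac{X^2+Y^2+Z^2}{b}-3=\frac1b\sum_{e\ne f}(X_eX_f+Y_eY_f+Z_eZ_f).$$

Each summand equals $2U((e\,f))-I$. Thus $G$ is central in the algebra of permutations and equals a function $g$ of the label.

Let $\mathbb E_a$ denote expectation when $a\leqslant k$ qubits are set to one and the rest are maximally mixed. Then $\mathbb E_ag=a(a-1)/b$. Also $\mathbb E_0g^4=O(1)$, by the triangle inequality for the Schatten $4$-norm and the eighth moment of a sum of signs. Symmetrizing as in Step 2 bounds the $\chi^2$-divergence of the label law from the case $a=0$ by

$$\sum_{r\geqslant2\text{ even}}\binom ar^2\Big/\binom br=O\Bigl(\frac{a^2(a-1)^2}{b^2}\Bigr).$$

Put $\phi_a=\mathbb E_ae^{ig/\sqrt n}$. The inequality $|e^{iy}-1-iy|\leqslant y^2/2$ and Cauchy–Schwarz give

$$\phi_0=1+O(1/n),\qquad\phi_a-\phi_0=\frac{i\,a(a-1)}{b\sqrt n}\bigl(1+O(n^{-1/2})\bigr).$$

Consider the statistic $\Phi=\exp\bigl(in^{-1/2}\sum_{u\in V_1}g_u\bigr)$, where $g_u$ is the value of $g$ on the star at $u$. Its null mean is $\phi_0^l$, of modulus $\Theta(1)$. If $|C\cap V_2|=a$, its mean under $P_C$ is

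$$\phi_0^l\,(\phi_a/\phi_0)^{k-a}=\phi_0^l\Bigl(1+(1+o(1))\frac{i(k-a)a(a-1)}{b\sqrt n}\Bigr),$$

uniformly in $a$. Moreover,

$$\mathbb E_C[(k-a)a(a-1)]=k(k-1)(k-2)\frac{lb(b-1)}{n(n-1)(n-2)}=\Theta(k^3).$$

Since $|\Phi|=1$, the first claim follows.

For the second, define $G$ on all $M$ qubits. It commutes with $Z$, and $G+3\geqslant Z^2/M$. The outcome on $|x\rangle$ therefore satisfies $g+3\geqslant(2|x|-M)^2/M$. Under $P_1$, the right side tends to infinity in probability. Under $P_0$, the left side is nonnegative with mean $3$. ∎

### 4.2 Two Groups Determine the Graph

**Proposition 3.** *There are abelian groups $H_1,H_2\leqslant S_M$ such that $\lceil2\log_2M\rceil$ labels from each determine $x$ up to complementation, with probability at least $1-1/M$. These labels permit detection with error $o(1)$ whenever $k\geqslant(2+\delta)\log_2n$, for fixed $\delta>0$.*

*Proof.* Order the coordinates. Let $H_1$ be generated by the swaps $(e_i\,e_{i+1})$ with $i$ odd, and $H_2$ by those with $i$ even. A label assigns a sign to each generator. The sign is always positive if the two bits agree, and is uniform otherwise. The repetitions miss a given disagreement with probability at most $M^{-2}$. All consecutive parities together determine $x$ up to complementation. Finally, search both candidates for a $k$-clique. Under the null, one exists with probability at most $2\binom nk2^{-\binom k2}=o(1)$. ∎

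## 5 Conclusion

For $k\leqslant n^{1/2-\varepsilon}$, the best distinguishing distance obtainable from the labels of one edge-permutation group is $\widetilde\Theta(k^3/n^{3/2})$. This remains true with unlimited samples and computation. A successful symmetry-adapted detector must therefore use information beyond the stabilizer class, combine several groups, or use an action that does more than permute edge coordinates.

### 5.1 Open directions

**The critical window.** Does $\max_HD_H$ tend to zero whenever $k=o(\sqrt n)$? Our proof loses logarithmic factors and a constant depending on $\varepsilon$.

**Other actions.** We have not resolved the problem of [HDK26] on general clique-count-preserving groups. Theorem 1 also does not extend to arbitrary linear actions. The map $x_f\mapsto x_f\oplus x_e$ fixes $x$ exactly when $x_e=0$, so an abelian group of such maps can reveal the subgraph induced on half the vertices.

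## Appendix A. Tight Groups: Proofs

Throughout, $N$ is tight and $R=L^{24}$. A *giant* is the alternating or symmetric group in its natural action. We use the following published facts.

**Fact 1.** *For large $r$, a primitive non-giant group of degree $r$ admits a collection of at most $\exp(O(\ln^3r))$ sets, each of size at least $\sqrt r/4$, such that every nonidentity element moves all points of one of these sets.*

If the group is not doubly transitive, Babai [Bab81] shows that for any $a\ne b$, at least $(\sqrt r-1)/2$ points $c$ place $(c,a)$ and $(c,b)$ in different orbits on ordered pairs. An element taking $a$ to $b$ moves every such $c$. If the group is doubly transitive, take the supports of its nonidentity elements. There are $\exp(O(\ln^3r))$ of them [Pyb93], each of size at least $r/4$ for large $r$ [Boc92]. See also [DM96, Chapter 5].

**Fact 2 (Scott's lemma [Sco80]).** *Suppose a subgroup of a direct product of nonabelian simple groups projects onto every factor. Then it is the direct product of full diagonal subgroups over a partition of the factors.*

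We also use that, for $r\geqslant7$, every automorphism of $A_r$ is induced by a unique element of $S_r$. Every nontrivial normal subgroup of a giant of such degree is a giant.

### A.1 Elements of Small Support

**Lemma 5.** *Let $\mathcal Y$ be an $N$-invariant family of disjoint nonempty edge sets on which $N$ acts nontrivially. Let $\mathcal D$ be a collection of at most $e^{L^4}$ subfamilies of $\mathcal Y$, each with at least $L^{11}$ members. Then some element of $N$ acts nontrivially on $\mathcal Y$ and fixes a member of every $D\in\mathcal D$.*

*Proof.* Suppose not. Choose a representative edge in each $y\in\mathcal Y$. Call $y$ *live* if its representative is outside $E(C)$; under $P_0$, all members are live. By Lemma 2, except with probability $e^{L^4-L^5}$, every $D\in\mathcal D$ has at least $L^{11}/2$ live members.

Fix such a $C$ and all coordinates except the live representatives. The parity of the number of edges of $x$ in $y$ is then an independent fair bit for each live $y$, and a constant for the other members. Every element of $N_x$ preserves these parities.

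Let $g\ne1$ be a permutation of $\mathcal Y$ induced by $N$, and suppose it moves $s$ live members. By assumption, $s\geqslant L^{11}/2$. On a nontrivial cycle with $j$ live members, the parities are constant with probability at most $2^{-j/2}$. Hence $g$ preserves all parities with probability at most $2^{-s/2}$.

We next count the permutations $g$ with a given $s$. Form $\mathcal Z$ by including each live member independently with probability $L^{-6}$. With probability at least $3/4$, it meets every $D\in\mathcal D$. In that case, induced permutations are determined by their restrictions to $\mathcal Z$. A fixed $g$ moves at most $2sL^{-6}$ members of $\mathcal Z$ with probability at least $1/2$. Some choice of $\mathcal Z$ therefore has both properties for at least a quarter of the permutations being counted. Listing the moved members of $\mathcal Z$ and their images bounds the count by

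$$4(M^2+1)^{2s/L^6}\leqslant4e^{8s/L^5}.$$

Since $\sum_{s\geqslant L^{11}/2}4e^{8s/L^5}2^{-s/2}=n^{-\omega(1)}$, the group $N_x$ fixes every member of $\mathcal Y$ with probability $1-n^{-\omega(1)}$ under both laws. Some member is not $N$-invariant, which contradicts tightness. ∎

### A.2 At Most Two Big Levels

For each orbit $\mathcal O$ of $N$, fix a maximal chain of $N$-invariant partitions, from the singletons up to $\{\mathcal O\}$. Their parts are the *blocks*. Let $\mathcal B$ be the family of all blocks, so $|\mathcal B|\leqslant2M$.

Each partition above the singletons is a *level*. A block in a level is a union of blocks of the preceding partition, called its *children*. By maximality, the stabilizer of a block acts primitively on its children. Their number is the *degree* of the level. A level is *big* if its degree exceeds $R$, and *small* otherwise.

**Lemma 6.**

1. *Each orbit has at most two big levels. If it has two, the higher is $\{\mathcal O\}$. The product of its small degrees is at most $R^4$.*
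2. *The subgroup fixing every block of a big level induces a giant on the children of each of these blocks.*

*Proof.* For part 1, let $r_1,\ldots,r_l$ be the degrees from the bottom up. We claim that no $i$ satisfies both $r_1\cdots r_i>R$ and $r_{i+1}\cdots r_{l-1}>R$.

Otherwise, a child $B$ of $\mathcal O$ consists of more than $R$ level-$i$ blocks, each of size greater than $R$. Select $j=L^2$ of them. By Lemma 2, with probability $1-n^{-\omega(1)}$ each has at least $R/2$ coordinates outside $E(C)$.

If an element of $N_x$ maps $B$ to another child $B'$, then $B$ and $B'$ have the same multiset of edge counts on their level-$i$ blocks. Condition on $C$ and on all coordinates outside the selected blocks. The equality then prescribes the multiset of $j$ independent counts, each with largest atom at most $\sqrt{2/R}$. Its probability is at most $j!\,(2/R)^{j/2}=n^{-\omega(1)}$. A union bound over $B'$ contradicts tightness and proves the claim.

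If $r_1\cdots r_{l-1}\leqslant R$, part 1 is immediate. Otherwise, take the least $i$ with $r_1\cdots r_i>R$. The degrees other than $r_i$ and $r_l$ have product at most $R^2$, and part 1 follows.

For part 2, let $\mathcal Y$ consist of all children of blocks in the level. An element that moves a block moves all its children. Suppose the primitive action on the children of a block is not a giant. Take $\mathcal D$ to consist of the set of children of each block, together with the sets from Fact 1 for each block. This contradicts Lemma 5.

Next, suppose the subgroup fixing every block acts trivially on $\mathcal Y$. Then the sets of children alone contradict Lemma 5. This subgroup is normal in $N$, so it acts nontrivially on the children of every block. Its image there is normal in a giant, and hence is a giant. ∎

**Lemma 7 (Fixing small levels).** *Suppose $K\leqslant N$ fixes a block $B$ in a big level and induces a giant on its children. If $K$ fixes a block $B'$ in a small level, then the subgroup of $K$ fixing every child of $B'$ still induces a giant on the children of $B$.*

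*Proof.* This subgroup is normal and has index at most $R!$, which is less than the order of the giant. ∎

### A.3 Linked Alternating Actions

Let $\mathcal V$ be a union of big levels from distinct orbits. Suppose a normal subgroup $K$ of $N$ fixes each block of $\mathcal V$ and induces exactly the alternating group on its children.

Partition $\mathcal V$ into *strips*, placing two blocks together when the actions of $K$ on their children have the same kernel. By Fact 2, $K$ induces a direct product of alternating groups, one for each strip. Within a strip, partition the children into *rows* according to their stabilizers in $K$. Each row contains one child of each block of the strip. The alternating factor of the strip permutes its rows in the natural way. Since $K$ is normal, $N$ permutes the strips and the rows.

**Lemma 8.** *Every strip has at most $R$ blocks.*

*Proof.* Suppose a strip has more. Let $\mathcal Y$ consist of the children of the blocks in all its $N$-translates. An element acting nontrivially on $\mathcal Y$ either moves a block, and hence all its children, or fixes every block and moves every member of some row. There are at most $2M$ such sets of children and rows, each with more than $R$ members. This contradicts Lemma 5. ∎

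Let $\mathcal V_1$ be the union of the highest big levels of the orbits that have one. Let $\mathcal V_2$ be the union of the remaining big levels. Define three normal subgroups of $N$:

- $N_1$ fixes every block of $\mathcal V_1$.
- $N_*$ fixes every child of every block of $\mathcal V_1$.
- $N_2$ is the subgroup of $N_*$ fixing every block of $\mathcal V_2$.

Put $K_i=[N_i,N_i]$.

**Lemma 9.** *For $i=1,2$, the group $K_i$ induces the alternating group on the children of each block of $\mathcal V_i$.*

*Proof.* It suffices to show that $N_i$ induces a giant. Consider any big level $\mathcal W$. Start with the subgroup from Lemma 6(2), and apply Lemma 7 from the top down to all blocks above $\mathcal V_1$. This shows that the subgroup of $N_1$ fixing every block of $\mathcal W$ induces a giant on the children of each. The case $i=1$ follows.

Now let $\mathcal W\subseteq\mathcal V_2$, let $\mathcal O$ be its orbit, and let $J$ be the derived subgroup of the subgroup just described. Then $J$ is normal in $N$, lies in $K_1$, and induces the alternating group on the children of each block of $\mathcal W$. Fix $B\in\mathcal W$, and let $J_0$ be the kernel of $J$ on its children.

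We claim that $J\cap N_*$ is not contained in $J_0$. Suppose it is. The group $K_1N_*/N_*$ is a direct product of simple groups, one for each strip of $\mathcal V_1$. Each factor is normalized by $N_1$. The normal subgroup $JN_*/N_*$ is a product of some of these factors, and so is its normal subgroup $J_0N_*/N_*$. Hence $N_1$ normalizes

$$J\cap J_0N_*=J_0(J\cap N_*)=J_0.$$

All $N_1$-translates of $B$ therefore lie in one strip for $J$. But $N_1$ is transitive on the more than $R$ children of $\mathcal O$, so there are more than $R$ translates. This contradicts Lemma 8.

Thus the normal subgroup $J\cap N_*$ induces a giant on the children of $B$. Apply Lemma 7 from the top down to the blocks between $\mathcal V_1$ and $\mathcal V_2$. The resulting subgroup lies in $N_2$. ∎

### A.4 Proof of Proposition 1

Use the strips and rows of $K_i$ on $\mathcal V_i$. For an edge $e$, let $\mathcal O(e)$ be its orbit. If $e$ lies in a block of $\mathcal V_i$, denote that block by $B_i(e)$, its degree by $r_i(e)$, and its child containing $e$ by $c_i(e)$. Let $\operatorname{row}_i(e)$ and $\operatorname{str}_i(e)$ be the edge sets covered by the corresponding row and strip.

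**Step 1: The interaction weights.** Put $q=4R^4L^{11}$ and

$$\kappa(e,f)=q\left[\frac{\mathbf 1[f\in\mathcal O(e)]}{|\mathcal O(e)|}+\sum_i\frac1{|c_i(e)|}\Bigl(\mathbf 1[f\in\operatorname{row}_i(e)]+\frac2{r_i(e)}\mathbf 1[f\in\operatorname{str}_i(e)]\Bigr)\right],$$

where $i$ ranges over the indices defined for $e$. By Lemma 8, a row has at most $R$ children, and a strip of degree $r$ has at most $Rr$. Therefore $\sum_e\kappa(e,f)\leqslant q(1+6R)\leqslant Q$, proving Eq. (1).

**Step 2: Free edges.** Call $e\in d$ *$i$-free* if $\operatorname{row}_i(e)$ contains no other edge of $d$ and $\operatorname{str}_i(e)$ contains at most $r_i(e)/2$ other edges of $d$. The $i$-free edges in a strip of degree $r$ occupy distinct rows, and there are at most $r/2+1$ of them.

A uniform $h_i\in K_i$ permutes the rows of different strips independently, and $A_r$ is $(r-2)$-transitive. For any set $d_0$ of $i$-free edges and nonnegative functions $\psi_e$, it follows that

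$$\mathbb E_{h_i}\prod_{e\in d_0}\psi_e\bigl(h_ic_i(e)\bigr)\leqslant\prod_{e\in d_0}\Bigl(\frac2{r_i(e)}\sum_{c\text{ child of }B_i(e)}\psi_e(c)\Bigr).\tag{8}$$

**Step 3: Averaging over the two layers.** Write $h=h_0h_1h_2$, with independent uniform $h_0\in N$, $h_1\in K_1$, and $h_2\in K_2$. Sparsity is $N$-invariant, so we may condition on $h_0$ and absorb it into $S$.

Retain the edges of $d$ that are free at their lowest big level. Drop the constraints on all other edges, including those whose orbits have no big level.

First average over $h_2$. For a retained edge with two big levels, $h_1h_2e\in S$ implies that $h_1h_2c_2(e)$ meets $S$. Since $B_2(e)\subseteq c_1(e)$, Eq. (8) assigns this edge a factor of at most

$$\frac2{r_2(e)}\,|S\cap h_1c_1(e)|.$$

For a retained edge with one big level, $h_2$ fixes $c_1(e)$, so we may use the factor $|S\cap h_1c_1(e)|$.

Next average over $h_1$. Use Eq. (8) for the $1$-free edges, and sparsity on the block $h_1c_1(e)$ for the rest. By Lemma 6(1), the small degrees of each orbit have product at most $R^4$. The resulting factors are as follows.

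| Edge $e\in d$ | Factor is at most |
|---|---|
| Has a big level and is free at each big level | $q\bigl(\rho+1/\lvert\mathcal O(e)\rvert\bigr)$ |
| Is $2$-free but not $1$-free | $q\bigl(\rho+1/\lvert c_1(e)\rvert\bigr)$ |
| Is not $i$-free, where $\mathcal V_i$ contains its lowest big level | $1\leqslant q/\lvert c_i(e)\rvert$ |
| Has no big level | $1\leqslant q/\lvert\mathcal O(e)\rvert$ |

Since $d$ is even, every $e\in d$ shares its orbit with another edge of $d$. If $e$ is not $i$-free, then

$$\sum_{f\in d\setminus\{e\}}\Bigl(\mathbf 1[f\in\operatorname{row}_i(e)]+\frac2{r_i(e)}\mathbf 1[f\in\operatorname{str}_i(e)]\Bigr)\geqslant1.$$

Every factor is therefore at most $q\rho+\sum_{f\in d\setminus\{e\}}\kappa(e,f)$. The argument applies equally after dropping any further constraints, so each factor may be replaced by its minimum with $1$. This proves Eq. (2). ∎

## Appendix B. Bounded Load: Proof

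We prove Lemma 4 by separating disjoint and adjacent pairs of edges.

**Disjoint pairs.** By Eq. (1), the sum of $\kappa(e,f)$ over disjoint $e,f\in E(C)$ has mean at most $QMp^4$. It is therefore at most $1$, except with probability $Qk^4/n^2$.

**Adjacent pairs.** Fix $u\in[n]$. For distinct $v,w\ne u$, put $A_{vw}=\kappa(uv,uw)$, and set all other entries to zero. Each column of $A$ sums to at most $Q$. Define

$$y_v=\mathbf 1[v\in C]\min\Bigl\{1,\sum_{w\in C}A_{vw}\Bigr\},\qquad T_u=\sum_vy_v.$$

Since $0\leqslant y_v\leqslant1$, the event $T_u\geqslant\tau$ implies that the sum of $y_{v_1}\cdots y_{v_\tau}$ over distinct $v_1,\ldots,v_\tau$ is at least $1$. Hence

$$\Pr[T_u\geqslant\tau]\leqslant\sum_{v_1,\ldots,v_\tau\text{ distinct}}\ \sum_{w_1,\ldots,w_\tau}p^{|\{v_1,w_1,\ldots,v_\tau,w_\tau\}|}\prod_iA_{v_iw_i}.$$

Group the terms by the pattern of coincidences among the vertices. There are at most $(2\tau)^\tau$ patterns. In each, the arcs $v_i\to w_i$ form a loopless digraph with outdegrees at most one. Each component is therefore a tree directed toward a root, or contains exactly one cycle.

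Put $\beta=Q^2k^2/n$, so that $Qp\leqslant\beta\leqslant n^{-\varepsilon}$. Summing from the leaves inward, a tree with $j$ arcs contributes at most

$$nQ^jp^{j+1}\leqslant\beta^j.$$

A component with a cycle has $j\geqslant2$ arcs and $j$ vertices. Bounding one arc of the cycle by $Q$ leaves a tree, so the component contributes at most

$$nQ^jp^j\leqslant\beta^{j-1}.$$

Both bounds are at most $\beta^{j/2}$. Thus $\Pr[T_u\geqslant\tau]\leqslant(2\tau)^\tau\beta^{\tau/2}=O_\varepsilon(n^{-4})$. A union bound gives $T_u<\tau$ for every $u$, except with probability $O_\varepsilon(n^{-3})$.

**Combining the bounds.** The function $\min\{1,\cdot\}$ is increasing and subadditive. On the two events above, every nonempty $W\subseteq C$ satisfies

$$\sum_{e\in E(W)}\omega_{E(W)}(e)\leqslant1+\sum_{u\in W}T_u\leqslant(\tau+1)|W|.\qquad∎$$
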